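# A short proof of the limit theorem for efficient estimation in panel data with interactive effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Liao (2017) estimate a panel regression with interactive effects by weighting with a thresholded inverse covariance matrix. Their main theorem says that the estimator has the same centered normal limit as if the covariance were known. We give a short, self-contained proof, using only conditions on which their proof relies and no further restriction on the dimensions or the sparsity. One hypothesis has to be corrected: an example shows that the theorem is false with its weighted convergence assumption as printed. The corrected assumption is necessary as well as sufficient.

*Keywords:* Interactive effects; Thresholding; Feasible GLS; Truncated singular value decomposition; Skewness bias

## 1. Introduction

Consider the regression

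$$y_{it}=x_{it}'\beta_0+\lambda_i'f_t+u_{it},\qquad i\le N,\ t\le T, \tag{1.1}$$

with $d$ regressors and $r$ unobserved factors, where $d$ and $r$ are fixed. Let $Y$, $U$ and $X_k$ be the $N\times T$ matrices of outcomes, errors and the $k$th regressor. Denote the columns of $U$ and $X_k$ by $u_t$ and $X_{k,t}$, and put $X(\beta)=\sum_k\beta_kX_k$. Then $Y=X(\beta_0)+L_0+U$, where $L_0=\Lambda F'$ and the rows of $\Lambda$ and $F$ are $\lambda_i'$ and $f_t'$. A positive definite weight $W$ gives the estimator

$$\widehat\beta(W)=\arg\min_\beta\ \min_{\operatorname{rank}L\le r}\|W^{1/2}(Y-X(\beta)-L)\|_F^2. \tag{1.2}$$

Let $\Sigma=\operatorname{cov}(u_t)$, and let $\widehat\Sigma$ be its thresholded estimator. Theorem 4.1 of Bai and Liao (2017), henceforth BL, asserts that

$$\sqrt{NT}\,(\widehat\beta(W)-\beta_0)\to^d\mathcal N(0,\Gamma^{-1})\quad\text{for both }W=\Sigma^{-1}\text{ and }W=\widehat\Sigma^{-1}. \tag{1.3}$$

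The purpose of this paper is a simpler proof of (1.3).

### 1.1. Overview of the results

For $\widehat\beta=\widehat\beta(\widehat\Sigma^{-1})$ we prove

$$(\Gamma+o_P(1))\sqrt{NT}\,(\widehat\beta-\beta_0)=\xi-B+o_P(1).$$

Here $\xi\to^d\mathcal N(0,\Gamma)$, and $B$ is an explicit nonrandom vector involving third moments of the errors. As in BL, $N/T$ may tend to zero or infinity, $\Sigma$ need only be approximately sparse, and the thresholding rule is general.

The hypotheses differ from the printed ones in two respects. First, BL's proof uses some conditions that their theorem does not list. We state these and identify where BL use them. Second, BL's Assumption 3.6 does not imply $B\to0$, so their theorem is false as printed (Section 5). The repair is to project the loadings out of the weights in that assumption. The repaired assumption is equivalent to (1.3), so it cannot be weakened.

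### 1.2. Technical contributions

BL's argument consists of an auxiliary theorem and eleven lemmas. It also refers to the proofs of five results of Bai (2009) and to those of Fan et al. (2013). Much of the work comes from repeatedly substituting an eight-term expansion of the estimated factors. We never expand the estimated factors, and use three observations instead.

1. A deterministic expansion of the least squares residual applies to random weights as it stands. The estimated weight then matters in just one term, which is linear in $U$.
2. An exact identity, (A.4), removes the factors from the first-step residuals. It yields both properties of $\widehat\Sigma$ that we need.
3. The entries of $\widehat\Sigma-\Sigma$ have a nonrandom envelope. Remainders can therefore be bounded by taking expectations, although $\widehat\Sigma$ depends on $U$.

Beyond standard linear algebra and probability, we use three general-purpose inequalities, stated in Appendix A.1. No result on factor models or covariance estimation is invoked.

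### 1.3. The literature

The only earlier proofs of (1.3) that we know are in BL and its preprint, Bai and Liao (2013). For $W=I_N$, Bai (2009) works with the estimated factors, while Moon and Weidner (2015, 2017) expand the profile objective by operator perturbation theory. We take from Moon and Weidner the idea of expanding in the operator norm of the errors, and our three quadratic terms are weighted versions of theirs.

The formula in Lemma A.3 is Theorem 2 of Vu et al. (2021), where the perturbation is measured in Frobenius norm. We derive it directly in the operator-norm form needed here. The covariance estimator is that of Fan et al. (2013), building on Bickel and Levina (2008). Bai et al. (2021) observed that skewness can bias feasible GLS in panels without factors. Our example shows that with factors, BL's assumption does not exclude this bias.

Sections 2 and 3 give the estimator and the assumptions. Section 4 states the results, Section 5 gives the example, and Section 6 concludes. The proofs occupy Appendix A.

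We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, $\|A\|_1=\max_i\sum_j|A_{ij}|$, $\|A\|_{\max}=\max_{i,j}|A_{ij}|$, and $\langle A,A_1\rangle=\operatorname{tr}(A'A_1)$. The Moore–Penrose inverse is $A^+$, and $P_A=AA^+$, $M_A=I-P_A$. Constants do not depend on $N$ or $T$, and "w.p.a.1" means with probability approaching one.

## 2. Estimation with a thresholded covariance matrix

As in BL's theorem, start from any estimator satisfying

$$\|\widehat\beta_{\rm in}-\beta_0\|=O_P\big((NT)^{-1/2}+N^{-1}+T^{-1}\big). \tag{2.1}$$

Let $\widetilde U$ be $Y-X(\widehat\beta_{\rm in})$ with its $r$ leading singular components removed. Put

$$\widetilde R=\frac{\widetilde U\widetilde U'}{T},\qquad \omega=\sqrt{\frac{\log N}{T}}+\frac1{\sqrt N},\qquad \tau_{ij}=C_\tau\,\omega\sqrt{\widetilde R_{ii}\widetilde R_{jj}}.$$

Set $\widehat\Sigma_{ii}=\widetilde R_{ii}$, and $\widehat\Sigma_{ij}=s_{ij}(\widetilde R_{ij})$ for $i\ne j$. The functions $s_{ij}=s_{ji}$ satisfy, for constants $a_0>0$ and $b_0>1$:

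- $s_{ij}(z)=0$ when $|z|<\tau_{ij}$;
- $|s_{ij}(z)-z|\le\tau_{ij}$ for all $z$;
- $|s_{ij}(z)-z|\le a_0\tau_{ij}^2$ when $|z|>b_0\tau_{ij}$.

## 3. Assumptions

Assumptions 3.1–3.5 are numbered as in BL.

### 3.1. Regularity conditions

**Assumption 3.1.** (i) The $u_t$ are i.i.d. with mean zero. They are independent of the process $\{(f_t,x_{1t},\dots,x_{Nt})\}$, which is strictly stationary.

(ii) The eigenvalues of $\Sigma$ are bounded away from zero, those of $\operatorname{cov}(f_t)$ are bounded away from zero and infinity, and $\max_i\|\lambda_i\|=O(1)$.

(iii) For some $c_1,\gamma_1>0$, every coordinate $\zeta$ of $u_t$ or $f_t$ satisfies $P(|\zeta|>s)\le\exp(-(s/c_1)^{\gamma_1})$ for all $s>0$.

(iv) For some $c_2,\gamma_2>0$, the process in (i) has strong mixing coefficients $\alpha(n)\le\exp(-c_2n^{\gamma_2})$.

**Assumption 3.2.** The eigenvalues of $\Lambda'\Lambda/N$ lie between two positive constants.

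Define

$$K(W)=W-W\Lambda(\Lambda'W\Lambda)^{-1}\Lambda'W,\qquad K=K(\Sigma^{-1}).$$

For $k,l\le d$ and a $T\times r$ matrix $G$, let

$$V(G)_{kl}=\frac{\langle X_k,KX_lM_G\rangle}{NT},\qquad \xi_k(W)=\frac{\langle X_k,K(W)UM_F\rangle}{\sqrt{NT}},\qquad \xi=\xi(\Sigma^{-1}).$$

**Assumption 3.3.** For some $c>0$, w.p.a.1, $V(G)\succeq cI_d$ for all $G$ with $G'G/T=I_r$.

**Assumption 3.4.** $V(F)\to^P\Gamma$ and $\xi\to^d\mathcal N(0,\Gamma)$, with $\Gamma$ positive definite.

**Remark 3.1.** Two of these conditions are stated as BL use them. Their Assumption 3.1(i) says that the errors are serially uncorrelated, but they describe it as serial independence in their Sections 3.3 and 5, and they condition on all regressors and factors in their Section 3.1. The uniform lower bound in Assumption 3.3 is used in the proof of their Lemma A.2.

### 3.2. Sparsity of the error covariance

For some $q\in[0,1/2)$, and with $0^0=0$, let $m_N=\max_i\sum_j|\Sigma_{ij}|^q$ and $\rho=m_N\omega^{1-q}$.

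**Assumption 3.5.** (i) $\rho\to0$ and $\sqrt{NT}\,\omega^2\rho\to0$.

(ii) The pairs $(i,j)$ are partitioned into $S_l$, which contains the diagonal, and $S_s$. These satisfy $|S_l|=O(N)$ and $\sum_{S_s}|\Sigma_{ij}|=O(1)$.

(iii) $\max_{S_s}|\Sigma_{ij}|=O(\omega)$ and $\omega=O(\min_{S_l}|\Sigma_{ij}|)$.

(iv) $\|\Sigma\|_1=O(1)$.

The next assumption collects conditions that enter through BL's proof.

**Assumption P.** (i) $\|\Sigma^{-1}\|_1=O(1)$.

(ii) $\max_i\mathbb E\|x_{it}\|^4=O(1)$, $\operatorname{var}(u_t'u_t)=O(N)$, and $\mathbb E\|\Lambda'\Sigma^{-1}u_t\|^4=O(N^2)$.

(iii) $C_\tau$ is a sufficiently large constant, and $\min_{S_l}|\Sigma_{ij}|/\omega$ exceeds a sufficiently large constant depending on $C_\tau$.

**Remark 3.2.** Part (i) is a hypothesis of BL's Theorem A.1.

The variance bound in (ii) is invoked in the proof of their Lemma A.5. The other two bounds follow from Assumptions A and C of Bai (2009), on whose arguments their Lemmas A.3 and A.11 rest. Indeed, Assumption C gives $\sum_{i,j,k,l}|\operatorname{cov}(u_{it}u_{jt},u_{kt}u_{lt})|=O(N^2)$, and $\Sigma^{-1}\Lambda$ has bounded entries by (i).

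For (iii), the proof of their Lemma A.7 takes $C_\tau$ large. That of their Lemma A.6 uses the stronger condition $\omega=o(\min_{S_l}|\Sigma_{ij}|)$.

### 3.3. The weighted convergence condition

Put $\Psi=UU'/T-\Sigma$, $e_t=\Sigma^{-1}u_t$ and $\Phi_k=\mathbb E(X_{k,t}f_t')(\mathbb Ef_tf_t')^{-1}$. For an $N\times T$ matrix $Z=(z_{jt})$, define

$$\mathcal D(Z)=\frac1{\sqrt{NT}}\sum_{(i,j)\in S_l}\Psi_{ij}\sum_{t=1}^Te_{it}z_{jt}.$$

BL's Assumption 3.6 says that the diagonal and off-diagonal parts of this sum are $o_P(1)$ for $Z=\Sigma^{-1}X_k$ and for $Z=\Sigma^{-1}\Phi_kF'$. The correct weights have $K$ in place of $\Sigma^{-1}$, and only their difference matters.

**Assumption 3.6′.** $\mathcal D\big(K(X_k-\Phi_kF')\big)=o_P(1)$ for each $k\le d$.

We will show that this is a condition on the nonrandom vector $B$ defined by

$$B_k=\frac{\kappa'K\mu_k}{\sqrt{NT}},\qquad \kappa_j=\sum_{i:(i,j)\in S_l}\mathbb E(u_{it}u_{jt}e_{it}),\qquad \mu_k=\mathbb E(X_{k,t}-\Phi_kf_t).$$

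## 4. Limiting distribution

In this section and the appendix, $N,T\to\infty$ and Assumptions 3.1–3.5 and P hold. Statements involving $\widehat\Sigma$ also assume (2.1).

**Proposition 4.1.** *Let $W$ be symmetric and possibly data dependent, with $\|W-\Sigma^{-1}\|=O_P(\rho)$. Then*

$$(\Gamma+o_P(1))\sqrt{NT}\,(\widehat\beta(W)-\beta_0)=\xi(W)+o_P(1).$$

**Proposition 4.2.** *$\|\widehat\Sigma^{-1}-\Sigma^{-1}\|=O_P(\rho)$ and $\xi(\widehat\Sigma^{-1})=\xi-B+o_P(1)$.*

**Theorem 4.1.** *(i) $\sqrt{NT}\,(\widehat\beta(\Sigma^{-1})-\beta_0)\to^d\mathcal N(0,\Gamma^{-1})$.*

*(ii) Under Assumption 3.6′, $\sqrt{NT}\,(\widehat\beta-\widehat\beta(\Sigma^{-1}))=o_P(1)$, and so*

$$\sqrt{NT}\,(\widehat\beta-\beta_0)\to^d\mathcal N(0,\Gamma^{-1}). \tag{4.1}$$

*(iii) Assumption 3.6′, the condition $B\to0$, and (4.1) are equivalent.*

**Remark 4.1.** We have $\sum_j|\kappa_j|=O(N)$, and $K\mu_k$ has bounded entries. Thus $B=O(\sqrt{N/T})$, and (4.1) always holds when $N=o(T)$. It holds for all admissible $(N,T)$ if the joint third moments of $u_t$ vanish, or if the regressors and factors have mean zero. This includes the Gaussian case of BL's Appendix A.6.

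## 5. An example with skewed errors

Let $N=T$ be even, let $d=r=1$, and drop the index $k$. Take mutually independent i.i.d. families: $u_{it}+1$ standard exponential, $f_t$ standard normal, and $\eta_{it}$ symmetric random signs. Set

$$\lambda_i=1\{i\text{ odd}\},\qquad x_{it}=(-1)^i+\eta_{it}.$$

Then $\Sigma=I_N$, $S_l$ is the diagonal, $K=M_\Lambda$, $\Phi=0$, $\kappa_j=2$ and $\mu_i=(-1)^i$. The vector $K\mu$ is the indicator of the even indices. Assumptions 3.1, 3.2, 3.5 and P hold with $q=0$ and any large $C_\tau$.

The proof of Lemma A.1(ii) gives $\|\eta\|=o_P(\sqrt{NT})$. For every $G$, the matrix $KXM_G-\eta$ has rank at most three. The Eckart–Young theorem therefore gives

$$V(G)\ge\frac{\|\eta\|_F^2-3\|\eta\|^2}{NT}=1-o_P(1),$$

which is Assumption 3.3.

Next, $\|KXM_F-K\mu\mathbf 1'-\eta\|_F=o_P(\sqrt{NT})$, so $V(F)\to^P3/2$. Given $(X,F)$, the score $\xi$ is a weighted sum of i.i.d. variables with weights at most $4/\sqrt N$ in absolute value. Lindeberg's theorem gives Assumption 3.4. The initial estimator $\widehat\beta(I_N)$ satisfies (2.1) by Theorem 4.1(i).

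BL's Assumption 3.6 also holds. Its off-diagonal part is empty, $\Phi=0$, and Lemma A.4(i) gives

$$\mathcal D(X)=\frac2{NT}\sum_{i,t}x_{it}+o_P(1)=o_P(1).$$

However, $B=N^{-1}\cdot2\cdot(N/2)=1$. Propositions 4.1 and 4.2 yield

$$\sqrt{NT}\,(\widehat\beta-\beta_0)\to^d\mathcal N(-2/3,\ 2/3),$$

contrary to (1.3). The skewness terms of odd and even units cancel in BL's assumption, but the factors absorb the contribution of the odd units. This projection enters BL's argument in Lemma A.10(ii), whose proof they omit.

## 6. Conclusion

The limit theory of BL's estimator follows from a deterministic expansion, an identity for residuals, and second-moment calculations. To first order, estimating the weight matrix shifts the score by $-B$ and has no other effect. The feasible and infeasible estimators share a limit exactly when this shift vanishes.

## Appendix A. Proofs

### A.1. Preliminary bounds

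Since $m_N$ is bounded away from zero, Assumption 3.5(i) gives $\omega\to0$ and $\omega=O(\rho)$. Using $\omega\ge T^{-1/2}$, it also gives

$$\sqrt{NT}\,\omega^3\to0,\qquad\sqrt N\,\omega\rho\to0,\qquad N\omega^4\to0,\qquad N/T^2\to0. \tag{A.1}$$

The entries of $\Sigma^{-1}\Lambda$ are bounded, so $\|\Sigma^{-1}-K\|_{\max}=O(1/N)$ and $\|K\|_1=O(1)$. The coordinates of $u_t$, $e_t$ and $f_t$ have bounded moments of every order.

We use the following published inequalities.

- *Bernstein's inequality* (Merlevède et al., 2011, Theorem 1 and Remarks 1 and 3). Let $\zeta_t$ be centered, with $P(|\zeta_t|>s)\le\exp(1-(s/c_1)^{\gamma_1})$ and $\alpha(n)\le\exp(-c_2n^{\gamma_2})$. There are $\gamma,C>0$, depending only on these four constants, such that for $T\ge4$ and $x\ge2$,
$$P\Big(\Big|\sum_{t\le T}\zeta_t\Big|\ge x\Big)\le Te^{-x^\gamma/C}+2e^{-x^2/(CT)}.$$
- *The matrix Chernoff inequality* (Tropp, 2015, Theorem 5.1.1). Independent positive semidefinite $N\times N$ matrices with $\|A_t\|\le a$ satisfy $\mathbb E\|\sum_tA_t\|\le(e-1)\|\sum_t\mathbb EA_t\|+a\log N$.
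- *Davydov's (1968) inequality.* If the $\sigma$-fields of $\zeta_1$ and $\zeta_2$ have mixing coefficient $\alpha$, then $|\operatorname{cov}(\zeta_1,\zeta_2)|\le12(\alpha\,\mathbb E|\zeta_1|^3\,\mathbb E|\zeta_2|^3)^{1/3}$.

We also need an elementary variance bound in the manner of Hoeffding (1948). Let $\phi_{st}$ be a square-integrable function of $(u_s,u_t)$. Suppose that for $s\ne t$ it has mean zero in each argument when the other is fixed. Then $\phi_{st}$ is uncorrelated with every other term except possibly $\phi_{ts}$, so

$$\operatorname{var}\Big(\sum_{s,t}\phi_{st}\Big)\le2\sum_{s,t}\mathbb E\phi_{st}^2. \tag{A.2}$$

**Lemma A.1.** *(i) For some $C_0$, w.p.a.1, all entries of $\Psi$, $UF/T$ and $F'F/T-\mathbb Ef_tf_t'$ are at most $C_0\omega$ in absolute value.*

*(ii) $\|U\|=O_P(\sqrt{NT}\,\omega)$.*

**Proof.** (i) Apply Bernstein's inequality with $x=C_0\sqrt{T\log N}$ to the centered products of two coordinates of $(u_t,f_t)$. There are $O(N^2)=O(T^4)$ products, so a union bound suffices for large $C_0$.

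(ii) Let $m=\operatorname{tr}\Sigma$, which is of exact order $N$. Split $UU'=\sum_tu_tu_t'$ according to whether $\|u_t\|^2\le2m$. By matrix Chernoff, the terms with $\|u_t\|^2\le2m$ have a sum of expected norm $O(T+N\log N)$. For $z>2m$ we have $z\le2(z-m)^2/m$. Hence the remaining sum has expected trace at most $2T\operatorname{var}(u_t'u_t)/m=O(T)$. Finally, $T+N\log N\le NT\omega^2$. □

In particular, $L_0$ has rank $r$ w.p.a.1, and $\|L_0^+\|=O_P((NT)^{-1/2})$. Markov's inequality shows that $\|U\|_F$ and $\|X_k\|_F$ are $O_P(\sqrt{NT})$.

### A.2. Error of the thresholding estimator

Let $\Delta=\widehat\Sigma-\Sigma$. Define the nonrandom matrix $\bar\Delta_{ij}=C\min(\omega,|\Sigma_{ij}|)$, with $C$ large. Assumption 3.5 and the inequality $\min(\omega,z)\le\omega^{1-q}z^q$ give

$$\|\bar\Delta\|_1=O(\rho),\qquad\sum_{S_s}\bar\Delta_{ij}=O(1),\qquad\sum_{i,j}\bar\Delta_{ij}=O(N\omega). \tag{A.3}$$

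**Lemma A.2.** *(i) W.p.a.1, $|\Delta_{ij}|\le\bar\Delta_{ij}$ for all $i,j$.*

*(ii) $\sum_{S_l}(\Delta_{ij}-\Psi_{ij})^2=o_P(1)$.*

**Proof.** All $O_P$ factors in this proof are uniform in $i,j$. Put

$$E=U-X(\widehat\beta_{\rm in}-\beta_0),\qquad \chi_i^2=T^{-1}\sum_t\|x_{it}\|^2.$$

By (2.1), row $i$ of $E-U$ has length at most $O_P(\omega^2)\sqrt T\chi_i$. Since $\mathbb E\chi_i^4\le C$, (A.1) gives $\omega^2\max_i\chi_i=O_P(\omega^2N^{1/4})=o_P(\omega)$. Together with Lemma A.1, this shows that $\|E\|=O_P(\sqrt{NT}\omega)$. It also shows that the rows of $L_0$ and $E$ have length $O_P(\sqrt T)$, and those of $EP_F$ have length $O_P(\sqrt T\omega)$.

*An identity for the residuals.* Let $\widetilde Q$ project onto the $r$ leading right singular vectors of $L_0+E$, and put $\widetilde L=(L_0+E)\widetilde Q$. Then $\widetilde U=(L_0+E)(I-\widetilde Q)$, $\widetilde L'\widetilde U=0$ and $\|\widetilde U\|\le\|E\|$. The projections $\widetilde Q$ and $P_F=L_0^+L_0$ have equal rank, so

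$$\|\widetilde Q-P_F\|=\|L_0^+L_0(I-\widetilde Q)\|\le2\|L_0^+\|\|E\|=O_P(\omega).$$

Hence the rows of $E\widetilde Q$ and of $\widetilde L-L_0=L_0(\widetilde Q-P_F)+E\widetilde Q$ have length $O_P(\sqrt T\omega)$. Define

$$\widetilde\Lambda=\widetilde LF(F'F)^{-1},\qquad\Pi=\Lambda(\widetilde\Lambda'\Lambda)^{-1}\widetilde\Lambda'.$$

Then $\|\widetilde\Lambda-\Lambda\|_{\max}=O_P(\omega)$, so $\|\Pi-P_\Lambda\|_{\max}=O_P(\omega/N)$. Also $\|P_\Lambda\|_{\max}=O(1/N)$. Because $\Pi\widetilde U=0$ and $\Pi L_0=L_0$,

$$\widetilde U=(I-\Pi)\widetilde U=(I-\Pi)E(I-\widetilde Q). \tag{A.4}$$

*The residual covariance.* By (A.4),

$$\widetilde R=(I-\Pi)(\Sigma+\Psi+\Theta)(I-\Pi)',\qquad\Theta=(EE'-UU'-E\widetilde QE')/T.$$

We evaluate the three contributions entrywise. That of $\Sigma$ is $\Sigma+O_P(1/N)$, since $\|\Sigma\|_1=O(1)$. That of $\Psi$ is $M_\Lambda\Psi M_\Lambda+O_P(\omega^2)$. Cauchy–Schwarz and the row bounds give $|\Theta_{ij}|\le O_P(\omega^2)(1+\chi_i+\chi_j)$. Multiplication by $I-\Pi$ preserves this bound, since $N^{-1}\sum_i\chi_i=O_P(1)$. Therefore

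$$|(\widetilde R-\Sigma-M_\Lambda\Psi M_\Lambda)_{ij}|\le O_P(\omega^2)(1+\chi_i+\chi_j). \tag{A.5}$$

(i) The right side of (A.5) is uniformly $o_P(\omega)$, and $\|M_\Lambda\|_1=O(1)$. So w.p.a.1 $\|\widetilde R-\Sigma\|_{\max}\le C_1\omega$, with $C_1$ not depending on $C_\tau$. On this event $\tau_{ij}/(C_\tau\omega)$ lies between two positive constants. Assumptions 3.5(iii) and P(iii) then give $|\widetilde R_{ij}|<\tau_{ij}$ on $S_s$ and $|\widetilde R_{ij}|>b_0\tau_{ij}$ on $S_l$. Thus

$$\widehat\Sigma_{ij}=0\ \text{ on }S_s,\qquad\widehat\Sigma_{ij}=\widetilde R_{ij}+O(\omega^2)\ \text{ on }S_l, \tag{A.6}$$

which proves (i).

(ii) The squared errors in (A.5) and (A.6) sum over $S_l$ to $O_P(N\omega^4)=o_P(1)$. It remains to treat $\Psi-M_\Lambda\Psi M_\Lambda=\Psi P_\Lambda+P_\Lambda\Psi M_\Lambda$. The variable $v=(P_\Lambda u_t)_i$ has variance $O(1/N)$ and bounded moments of every order. Hence

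$$\mathbb E(P_\Lambda\Psi)_{ij}^2\le\frac{\mathbb Ev^2u_{jt}^2}{T}\le\frac{(\mathbb Ev^2)^{1/2}(\mathbb Ev^2u_{jt}^4)^{1/2}}T\le\frac C{T\sqrt N}.$$

The same bound holds for $\Psi P_\Lambda$ by symmetry, and for $P_\Lambda\Psi M_\Lambda$ by Minkowski's inequality. Its sum over $S_l$ is $O(\sqrt N/T)\to0$. □

### A.3. Proof of Proposition 4.1

**Lemma A.3.** *Let $L$ have rank $r$, and put $P=LL^+$, $Q=L^+L$, $P_\perp=I-P$, $Q_\perp=I-Q$. Suppose $\|L^+\|\|E\|\le1/4$. Let $\widehat L$ be a best Frobenius approximation to $L+E$ of rank at most $r$, and let $R=L+E-\widehat L$. Then, for an absolute constant $C$,*

$$\|R-P_\perp EQ_\perp+\Omega(E)\|_F\le C\sqrt r\,\|L^+\|^2\|E\|^3,$$

*where*

$$\Omega(E)=P_\perp EL^+EQ_\perp+P_\perp EQ_\perp(L^+E)'+(EL^+)'P_\perp EQ_\perp.$$

**Proof.** Rescale so that $\|L^+\|=1$. Put $\epsilon=\|E\|$ and $D=\widehat L-L=E-R$. The $O(\cdot)$ terms below refer to the operator norm.

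Since $\widehat L$ is a truncated singular value decomposition, $\|R\|\le\epsilon$, $\|D\|\le2\epsilon$, $\widehat L'R=0$ and $R\widehat L'=0$. The last two identities give

$$PR=-(DL^+)'R,\qquad RQ=-R(L^+D)'. \tag{A.7}$$

In bases adapted to $P$ and $Q$, the leading $r\times r$ block $L_{11}+D_{11}$ of $\widehat L$ is invertible. Since $\operatorname{rank}\widehat L\le r$, its Schur complement vanishes: $D_{22}=D_{21}(L_{11}+D_{11})^{-1}D_{12}$. Thus

$$P_\perp DQ_\perp=P_\perp DL^+DQ_\perp+O(\epsilon^3). \tag{A.8}$$

Now write

$$R=P_\perp EQ_\perp-P_\perp DQ_\perp+P_\perp RQ+PR.$$

By (A.7) and (A.8), $R=P_\perp EQ_\perp+O(\epsilon^2)$. Consequently $DL^+=EL^++O(\epsilon^2)$ and $L^+D=L^+E+O(\epsilon^2)$. Substituting these three relations into (A.7) and (A.8) shows that the last three terms of the display sum to $-\Omega(E)+O(\epsilon^3)$. Each of them has rank at most $r$, as does each term of $\Omega(E)$. The remainder thus has rank at most $6r$, which gives the Frobenius bound. □

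**Proof of Proposition 4.1.** Write $A^*=W^{1/2}A/\sqrt{NT}$ and $b=\widehat\beta(W)-\beta_0$. Let $\widehat L$ attain the minimum in (1.2), and use the notation of Lemma A.3 with $L=L_0^*$. Then $Q_\perp=M_F$ and $W^{1/2}P_\perp W^{1/2}=K(W)$. Also

$$H(W):=L^+W^{1/2}=\sqrt{NT}\,F(F'F)^{-1}(\Lambda'W\Lambda)^{-1}\Lambda'W.$$

Put $H=H(\Sigma^{-1})$. Assumption 3.2 and Lemma A.1 give

$$\|L^+\|+\|X_k^*\|_F=O_P(1),\qquad\|U^*\|=O_P(\omega),\qquad\|K(W)-K\|+\|H(W)-H\|=O_P(\rho).$$

*Step 1: consistency.* Let $D=\widehat L^*-L$ and $Z=X(b)^*+D$. Optimality gives $\|U^*-Z\|_F^2\le\|U^*\|_F^2$, that is, $\|Z\|_F^2\le2\langle U^*,Z\rangle$. The variable $\langle X_k,\Sigma^{-1}U\rangle$ has second moment $O(NT)$, so $\langle X_k^*,U^*\rangle=O_P(\rho+(NT)^{-1/2})$. Moreover $|\langle U^*,D\rangle|\le\sqrt{2r}\|U^*\|\|D\|_F$. Hence

$$\|Z\|_F^2\le o_P(1)(\|b\|+\|D\|_F).$$

Choose $G$ with $G'G/T=I_r$ whose column space contains the rows of $\widehat L$. Then $P_\perp DM_G=0$, so

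$$\|Z\|_F^2\ge\|P_\perp X(b)^*M_G\|_F^2=b'V(G)b+o_P(1)\|b\|^2\ge(c-o_P(1))\|b\|^2.$$

Since $D=Z-X(b)^*$, it follows that $\|b\|+\|D\|_F\le O_P(1)\|Z\|_F$. Combining the two bounds gives $b=o_P(1)$.

*Step 2: expansion.* Let $E=U^*-X(b)^*$, so that $\|E\|=O_P(\omega+\|b\|)=o_P(1)$. The matrix $\widehat L^*$ is a best approximation to $L+E$ of rank at most $r$. The normal equations for $\beta$ say that the residual of this approximation is orthogonal to each $X_k^*$.

Take the inner product of the expansion in Lemma A.3 with $X_k^*$. Since $\|\Omega(E)-\Omega(U^*)\|_F=O_P((\omega+\|b\|)\|b\|)$, we obtain

$$(\Gamma+o_P(1))\,b=\frac{\xi(W)}{\sqrt{NT}}-J(W)+O_P(\omega^3),$$

where, with $x=X_k/\sqrt{NT}$,

$$J_k(W)=\frac1{NT}\big\langle x,\ K(W)UH(W)UM_F+K(W)UM_FU'H(W)'+H(W)'U'K(W)UM_F\big\rangle.$$

Each of the three products has rank at most $r$, so $J(W)-J(\Sigma^{-1})=O_P(\omega^2\rho)$. By Assumption 3.5(i) and (A.1), it remains to show that $J_k(\Sigma^{-1})=o_P((NT)^{-1/2})$.

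*Step 3: the quadratic terms.* Condition on the regressors and factors. Let $g_t$ and $h_t$ be the columns of $KxM_F$ and $H'$, and put $A=M_Fx'H'$. These three matrices have Frobenius norm $O_P(1)$. We have $NT\,J_k(\Sigma^{-1})=I_1+I_2+I_3$, where

$$I_1=\sum_{s,t}(g_s'u_t)(h_t'u_s),\qquad I_2=\sum_{s,t}(M_F)_{st}\,u_t'H'x'Ku_s,\qquad I_3=\sum_{s,t}A_{st}\,u_t'Ku_s.$$

Their conditional means are $\operatorname{tr}(M_Fx'K\Sigma H')$, $(T-r)\operatorname{tr}(x'K\Sigma H')$ and $\operatorname{tr}(K\Sigma)\operatorname{tr}(x'H'M_F)$. All three vanish, because $K\Sigma H'=0$ and $H'M_F=0$. We bound the conditional variances by (A.2).

For any unit vector $g$, $\mathbb E(g'u_t)^4\le(\mathbb E(g'u_t)^2\,\mathbb E\|u_t\|^6)^{1/2}\le CN^{3/2}$. For a unit vector $h$ in the column space of $\Sigma^{-1}\Lambda$, Assumption P(ii) gives $\mathbb E(h'u_t)^4\le C$. Thus

$$\mathbb E(g'u_s)^2(h'u_t)^2\le CN^{3/4}\quad\text{for all }s,t.$$

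The columns of $H'$ lie in that $r$-dimensional space, so $\operatorname{var}I_1=O_P(N^{3/4})$. Applying the same bound to the at most $r$ singular components of $H'x'K$, and using $\|M_F\|_F^2\le T$, gives $\operatorname{var}I_2=O_P(N^{3/4}T)$.

For $I_3$, the moment $\mathbb E(u_t'Ku_s)^2$ is $O(N)$ if $s\ne t$ and $O(N^2)$ if $s=t$. The entry $A_{tt}$ is the inner product of $h_t$ with column $t$ of $xM_F$. Uniformly in $t$, these two vectors have lengths at most

$$O_P(T^{-1/2})\|f_t\|\qquad\text{and}\qquad O_P(T^{-1/2})\big(\|X_{k,t}\|/\sqrt N+\|f_t\|\big).$$

Bounded fourth moments give $\sum_tA_{tt}^2=O_P(1/T)$, so $\operatorname{var}I_3=O_P(N+N^2/T)$.

By (A.1), all three variances are $o_P(NT)$. Chebyshev's inequality completes the proof. □

### A.4. Proof of Proposition 4.2

**Lemma A.4.** *(i) Let $Z$ be a function of the regressors and factors, with columns $z_t$ and $\max_j\sum_t\mathbb Ez_{jt}^2=O(T)$. Then, with $\bar z=T^{-1}\sum_tz_t$,*

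$$\mathcal D(Z)=\kappa'\bar z/\sqrt{NT}+o_P(1).$$

*(ii) Both $\mathcal D(KX_kM_F)$ and $\mathcal D(K(X_k-\Phi_kF'))$ equal $B_k+o_P(1)$.*

**Proof.** (i) Let $A_s$ equal $u_su_s'-\Sigma$ on $S_l$ and zero elsewhere. Then

$$\mathcal D(Z)=N^{-1/2}T^{-3/2}\sum_{s,t}\phi_{st},\qquad\phi_{st}=e_t'A_sz_t.$$

Given $Z$, the mean is $\kappa'\bar z/\sqrt{NT}$ and (A.2) applies. Put $\sigma_t=\sum_{(i,j)\in S_l}\mathbb Ez_{jt}^2$, so that $\sum_t\sigma_t=O(NT)$. The set $S_l$ has $O(N)$ elements. By Assumption 3.5(iii) and (iv), each row contains $O(1/\omega)=O(\sqrt T)$ of them. Cauchy–Schwarz gives

$$\mathbb E\phi_{tt}^2\le CN\sigma_t,\qquad\mathbb E\phi_{st}^2\le\|\Sigma^{-1}\|\,\mathbb E\|A_sz_t\|^2\le C\sqrt T\sigma_t\quad(s\ne t).$$

The expected conditional variance of $\mathcal D(Z)$ is therefore $O(N/T^2+T^{-1/2})\to0$.

(ii) Part (i) applies to both matrices, since $\|K\|_1=O(1)$ and $\Phi_k$ has bounded entries. Let $a_t=\kappa'KX_{k,t}/N$, which has a bounded fourth moment because $\sum_j|\kappa_j|=O(N)$. With bars denoting time averages, the two values of $\kappa'\bar z/N$ are

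$$\bar a-\overline{af'}\,\big(\overline{ff'}\big)^{-1}\bar f\qquad\text{and}\qquad\bar a-\mathbb E(a_tf_t')(\mathbb Ef_tf_t')^{-1}\bar f.$$

All averaged variables have bounded third absolute moments. By Davydov's inequality, each average is within $O_P(T^{-1/2})$ of its mean. Both values thus equal $\kappa'K\mu_k/N+O_P(T^{-1/2})$. After multiplication by $\sqrt{N/T}$, the error is $O_P(\sqrt N/T)=o_P(1)$. □

**Proof of Proposition 4.2.** Work on the event of Lemma A.2(i). There $\|\Delta\|\le\|\bar\Delta\|_1=O(\rho)$, which gives the first assertion.

Put $G=UM_FX_k'/\sqrt T$, so that $\xi_k(W)=\langle K(W),G\rangle/\sqrt N$. For nonrandom vectors $a$ and $v$,

$$\mathbb E(a'Gv)^2=\frac{a'\Sigma a}T\,\mathbb E\|M_FX_k'v\|^2\le C\|a\|^2\Big(\sum_j|v_j|\Big)^2.$$

Hence the entries of $G$ and of $\widetilde G=\Sigma^{-1}GK$ have bounded second moments. Those of $KGK-\widetilde G$ have second moments $O(1/N)$.

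Let the columns of $\Lambda_\perp$ be an orthonormal basis for the orthogonal complement of the columns of $\Lambda$. We use the identity of Khatri (1966),

$$K(W)=\Lambda_\perp(\Lambda_\perp'W^{-1}\Lambda_\perp)^{-1}\Lambda_\perp'.$$

It holds because multiplying either side by $W^{-1/2}$ on the left and right gives $M_{W^{1/2}\Lambda}$. Taking $W^{-1}=\Sigma+\Delta$ and expanding the inverse yields

$$K(\widehat\Sigma^{-1})=K-K\Delta K+\sum_{n\ge2}(-K\Delta)^nK.$$

The last sum is dominated entrywise by the nonrandom matrix $\sum_{n\ge2}(|K|\bar\Delta)^n|K|$, where $|K|=(|K_{ij}|)$. By (A.3), the entries of its $n$th term sum to at most $CN\omega(C\rho)^{n-1}$. The whole matrix therefore has entry sum $O(N\omega\rho)$. Since $\mathbb E|G_{ij}|\le C$, Markov's inequality gives

$$\xi_k(\widehat\Sigma^{-1})-\xi_k=-N^{-1/2}\langle\Delta,KGK\rangle+O_P(\sqrt N\omega\rho).$$

The remainder is $o_P(1)$ by (A.1). We make three successive replacements in the leading term.

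- Replacing $KGK$ by $\widetilde G$ costs at most $N^{-1/2}\sum_{i,j}\bar\Delta_{ij}|(KGK-\widetilde G)_{ij}|=O_P(\omega)$.
- Dropping the pairs in $S_s$ costs at most $N^{-1/2}\sum_{S_s}\bar\Delta_{ij}|\widetilde G_{ij}|=O_P(N^{-1/2})$.
- Replacing $\Delta$ by $\Psi$ on $S_l$ costs $o_P(1)$. This follows from Cauchy–Schwarz, Lemma A.2(ii) and $\sum_{S_l}\widetilde G_{ij}^2=O_P(N)$.

What remains is $-N^{-1/2}\sum_{S_l}\Psi_{ij}\widetilde G_{ij}=-\mathcal D(KX_kM_F)$. By Lemma A.4(ii), this is $-B_k+o_P(1)$. □

### A.5. Proof of Theorem 4.1

Proposition 4.1 and Assumption 3.4 give $\sqrt{NT}(\widehat\beta(\Sigma^{-1})-\beta_0)=\Gamma^{-1}\xi+o_P(1)$, which proves (i). The two propositions together give

$$(\Gamma+o_P(1))\sqrt{NT}(\widehat\beta-\beta_0)=\xi-B+o_P(1).$$

By Lemma A.4(ii), Assumption 3.6′ is equivalent to $B\to0$. In that case $\sqrt{NT}(\widehat\beta-\beta_0)=\Gamma^{-1}\xi+o_P(1)$, which proves (ii).

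Conversely, (4.1) implies that $\xi-B$ has the same limit law as $\xi$. The nonrandom sequence $B$ is then bounded, and zero is its only limit point. This proves (iii). □

## References

Bai, J., 2009. Panel data models with interactive fixed effects. Econometrica 77, 1229–1279.

Bai, J., Choi, S.H., Liao, Y., 2021. Feasible generalized least squares for panel data with cross-sectional and serial correlations. Empir. Econ. 60, 309–326.

Bai, J., Liao, Y., 2013. Statistical inferences using large estimated covariances for panel data and factor models. arXiv:1307.2662.

Bai, J., Liao, Y., 2017. Inferences in panel data with interactive effects using large covariance matrices. J. Econometrics 200, 59–78.

Bickel, P., Levina, E., 2008. Covariance regularization by thresholding. Ann. Statist. 36, 2577–2604.

Davydov, Yu.A., 1968. Convergence of distributions generated by stationary stochastic processes. Theory Probab. Appl. 13, 691–696.

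Fan, J., Liao, Y., Mincheva, M., 2013. Large covariance estimation by thresholding principal orthogonal complements. J. R. Stat. Soc. Ser. B 75, 603–680.

Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 293–325.

Khatri, C.G., 1966. A note on a MANOVA model applied to problems in growth curve. Ann. Inst. Statist. Math. 18, 75–86.

Merlevède, F., Peligrad, M., Rio, E., 2011. A Bernstein type inequality and moderate deviations for weakly dependent sequences. Probab. Theory Related Fields 151, 435–474.

Moon, H.R., Weidner, M., 2015. Linear regression for panel with unknown number of factors as interactive fixed effects. Econometrica 83, 1543–1579.

Moon, H.R., Weidner, M., 2017. Dynamic linear panel regression models with interactive fixed effects. Econometric Theory 33, 158–195.

Tropp, J.A., 2015. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8, 1–230.

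Vu, T., Chunikhina, E., Raich, R., 2021. Perturbation expansions and error bounds for the truncated singular value decomposition. Linear Algebra Appl. 627, 94–139.
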